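# Optimal Mixture Size, up to a Polynomial, for One-Shot Inference in Bounded-Norm Pairwise Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot inference replaces a Markov random field (MRF), once, by a mixture of product distributions and answers all later queries from the mixture. We determine how many components this takes, model by model and up to a polynomial. The result covers positive pairwise MRFs on any graph, provided that the number of states and the spectral norm of the interaction matrix are bounded by arbitrary constants. Mixtures may be random, and accuracy means small root-mean-square relative error on each fixed evidence query. If any method attains error 1/2 on an $n$-variable model with $K$ components, then two convex programs followed by Gaussian sampling attain error $\varepsilon$ with $(nK)^{O(1)}/\varepsilon^2$ components. The same programs compute the logarithm of the optimal size up to a constant factor and an additive $O(\log n)$. We also prove that this guarantee fails without the norm bound, and that deterministic mixtures can need $\exp(\Omega(n^{1/4}))$ components where random ones need polynomially many.

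## 1 INTRODUCTION

Many applications query a single Markov random field (MRF) repeatedly, with different evidence each time. Xiong et al. (2019) proposed to pay for inference only once. They fit a mixture of $K$ product distributions by minimizing the Bethe free energy, and then read marginal, conditional, and marginal MAP answers off the mixture. They identify the central question as whether a single fit can be both accurate and cheap to query, and they address it experimentally.

The cost of a query is proportional to $K$, so the question is largely about mixture size. Which models have a small accurate mixture? When one exists, can a comparable one be found efficiently? Analyzing a particular training objective cannot settle either point, since some other objective might always do better.

In this work, we answer both questions up to a polynomial for positive pairwise MRFs with a bounded number of states and an interaction matrix of bounded spectral norm. The norm bound may be any constant, so the class contains dense, frustrated, and low-temperature models. We measure accuracy by the root-mean-square relative error on each query, with queries chosen independently of the method's randomness.

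- We give an explicit construction whose size is polynomial in the number of variables and in the smallest size achievable on that model by any method (Theorem 1). It involves no nonconvex optimization.
- The logarithm of the optimal size can therefore be approximated by convex programming. For vertex-transitive binary models, the answer is a water-filling formula in the eigenvalues (Corollary 8).
- The construction answers marginal MAP queries whose optimal assignment is not too improbable (Corollary 2). It extends to hybrid models whose continuous variables have bounded features and bounded total interaction strength (Corollary 9).
- Neither the norm bound nor the randomness can be removed from the guarantee (Propositions 10 and 11).

The construction is built from classical parts. The main contribution is the lower bound, which shows that no mixture, however it is obtained, does much better.

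## 2 MARKOV RANDOM FIELDS

Consider a pairwise MRF with strictly positive potentials on variables $\mathcal V=\{1,\dots,n\}$, $n\ge2$, each with $q\ge 2$ states. Put $d=q-1$ and identify the states with vectors $s_1,\dots,s_q\in\mathbb R^d$ satisfying $\langle s_a,s_b\rangle=\delta_{ab}-1/q$. Then
$$\sum_a s_a=0,\qquad \sum_a s_as_a^T=I,\qquad |s_a|\le1,\qquad |s_a-s_b|^2\le2 .$$
For an edge potential $\psi_{ij}$, let $J_{ij}=\sum_{a,b}\log\psi_{ij}(s_a,s_b)\,s_as_b^T$. The functions $\log\psi_{ij}(x_i,x_j)$ and $x_i^TJ_{ij}x_j$ differ only by single-variable terms. Hence the model is $p=\tilde p/\mathcal Z$ with
$$\tilde p(x)=e^{f(x)}\prod_i\phi_i(x_i),\qquad f(x)=\tfrac12x^TJx, \tag{1}$$
where the interaction matrix $J$ is symmetric and has zero diagonal blocks.

Fix a number $\lambda\ge\max(1,\|J\|)$, where $\|\cdot\|$ is the spectral norm. A list of scalars $(D_i)$ is identified with the block diagonal matrix $\bigoplus_iD_iI_d$. The letters $c$ and $C$ denote positive absolute constants, and $\mathbf I$ denotes mutual information.

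Mixtures of products have long served as variational families (Jaakkola and Jordan, 1999). The mean-field literature approximates Gibbs measures by products or their mixtures in weak senses, such as transport distance or free energy (Eldan and Gross, 2018; Jain et al., 2018). Eldan (2020) bounds the free energy error by a log-determinant that resembles (3) below. Jain et al. (2018) give worst-case lower bounds that include mixtures of bounded size. These results do not control the relative error of individual queries.

The closest constructions use the Hubbard–Stratonovich transform (Hubbard, 1959), which writes (1) as a Gaussian mixture of products once a diagonal shift has made $J$ positive semidefinite (see, e.g., Zhang et al., 2012). Koehler et al. (2022, 2024) discretize this transform along the large eigenvalues of $J$ and obtain finite mixtures of high-temperature models. Sampling the transform gives the positive random features of Choromanski et al. (2021), whose Gaussian parameters were optimized by Likhosherstov et al. (2023). We know of no earlier lower bound that matches such constructions on every bounded-norm model and against all mixtures.

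### 2.1 MIXTURE SURROGATES

A *surrogate with $K$ components* is a possibly random function $\hat p(x)=\sum_{k=1}^K\prod_ib_i^k(x_i)$ with all $b_i^k\ge0$. It is *$\varepsilon$-accurate* if
$$\mathbb E\big[(\hat p(x)/\tilde p(x)-1)^2\big]\le\varepsilon^2\qquad\text{for every }x. \tag{2}$$
The components may be dependent, the estimate may be biased, and deterministic mixtures are included.

For evidence described by a nonzero function $g\ge0$, let $Z_g=\sum_xg(x)\tilde p(x)$, and define $\hat Z_g$ in the same way from $\hat p$. By Minkowski's inequality, (2) is equivalent to $\mathbb E(\hat Z_g/Z_g-1)^2\le\varepsilon^2$ for every such $g$.

Let $K^*$ be the least number of components of a $\frac12$-accurate surrogate. Node potentials can be absorbed into the components, so $K^*$ depends only on $J$.

## 3 ONE-SHOT INFERENCE BY GAUSSIAN SAMPLING

A *shift* is a set $S\subseteq\mathcal V$ together with numbers $D_i\ge0$, $i\in U=\mathcal V\setminus S$, such that $M=J_{UU}+D\succeq0$. Writing $R=M^{1/2}$, we define its *capacity* as
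$$\kappa=\max\big\{\log\det(I+R\Gamma R):\ \Gamma\succeq0,\ \operatorname{Tr}\Gamma_{ii}\le1\text{ for all }i\in U\big\}. \tag{3}$$
Note that $\kappa\le n\|M\|$. The construction has three steps.

**Step 1: Choose a shift.** Solve the semidefinite program
$$\tau=\min\Big\{2\lambda\sum_i(1-\Delta_i):\ 0\preceq\Delta\preceq(I-J/2\lambda)^{-1}\Big\} \tag{4}$$
over scalars $\Delta_i$. This is a form of minimum trace factor analysis (see Saunderson et al., 2012). Put $S=\{i:\Delta_i<\frac12\}$, and put $D_i=2\lambda(1/\Delta_i-1)$ for $i\notin S$.

**Step 2: Choose a proposal.** Solve (3) and put $\Sigma=I+R\Gamma R$.

**Step 3: Sample.** Draw $N=\lceil e^{3\kappa/2}/\varepsilon^2\rceil$ independent vectors $y_k\sim\mathcal N(0,\Sigma)$. For each $k$ and each assignment $a$ of $S$, include the component
$$\frac1N\,\mathbf 1[x_S=a]\;\tilde p(x)\,\frac{\mathcal N(y_k;Rx_U,I)}{\mathcal N(y_k;0,\Sigma)}. \tag{5}$$
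This is a product function of $x$. The term $-\frac12x_U^TMx_U$ from the Gaussian density cancels all interactions inside $U$, and $x_S$ is fixed.

**Theorem 1.** *Let $p$ be a positive pairwise MRF with $n\ge2$ variables, $q$ states per variable, and $\max(1,\|J\|)\le\lambda$. Let $L=|S|\log q+\frac32\kappa$, for any optimal solutions in Steps 1 and 2. For $0<\varepsilon\le1$, the construction gives an $\varepsilon$-accurate surrogate with at most $2e^L/\varepsilon^2$ components, and*
$$\log K^*-\log8\ \le\ L\ \le\ Cq^6\lambda^3\log(2K^*)+Cq^4\log n .$$
*In particular, it uses at most $(nK^*)^{Cq^6\lambda^3}/\varepsilon^2$ components.*

We assume exact optima for readability. It suffices to solve (4) within an additive 1 and to satisfy the optimality condition (8) below within an additive 1, at the price of a factor $e$ in $N$. Standard convex programming does this in time polynomial in $n$, $q$, and $\lambda$. Each component then takes polynomial time to generate.

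**Marginals and Conditionals:** If $g$ is a product function, then $\hat Z_g$ takes $O(nq)$ operations per component. This covers the partition function and both hard and soft evidence. A conditional probability is a ratio of two such quantities.

**Marginal MAP Inference:** Here we use the sampling procedure suggested by Xiong et al. (2019).

**Corollary 2.** *Fix disjoint sets $\mathcal A,\mathcal B\subseteq\mathcal V$ and evidence $x_{\mathcal B}$, and suppose that $\max_ap(x_{\mathcal A}=a\mid x_{\mathcal B})\ge p_0>0$. For $\gamma,\eta\in(0,1)$, take an $\varepsilon$-accurate surrogate with $\varepsilon=\gamma\sqrt{\eta p_0}/2$. Draw $\lceil4p_0^{-1}\log(1/\eta)\rceil$ assignments of $\mathcal A$ from its conditional distribution and keep the one it scores highest. With probability at least $1-3\eta$, the true conditional probability of this assignment is at least $1-\gamma$ times the optimum.*

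*Proof.* Let $Z_a$ be the weight of $(a,x_{\mathcal B})$, and let $Z_{\max}$ be the largest of these weights. Then
$$\mathbb E\sum_a(\hat Z_a-Z_a)^2\le\varepsilon^2\sum_aZ_a^2\le\varepsilon^2Z_{\max}^2/p_0.$$
So, except with probability $\eta$, every error is at most $\gamma Z_{\max}/2$, and every maximizer of $\hat Z_a$ has the required quality. Except with a further probability $\varepsilon^2\le\eta$, we also have $\sum_a\hat Z_a\le2\sum_aZ_a$. Each draw then hits a maximizer with probability at least $p_0/4$. □

The rest of this section proves Theorem 1.

### 3.1 ACCURACY OF THE CONSTRUCTION

Let $Q=I-J/2\lambda\succ0$. For $\Delta\succeq0$, the constraint in (4) is equivalent to $\Delta^{1/2}Q\Delta^{1/2}\preceq I$. The diagonal blocks of this inequality give $\Delta_i\le1$, and its $U\times U$ block gives $J_{UU}+D\succeq0$. Thus Step 1 produces a shift, and the definitions give
$$\lambda|S|+\tfrac12\sum_{i\in U}D_i\le\tau. \tag{6}$$
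Conversely, if $J+D^\circ\succeq0$, then $\Delta_i=2\lambda/(2\lambda+D_i^\circ)$ is feasible in (4). Therefore
$$\tau\le2\sum_i\frac{\lambda D_i^\circ}{\lambda+D_i^\circ}. \tag{7}$$

**Lemma 3.** *For any shift, Steps 2 and 3 give an $\varepsilon$-accurate surrogate.*

*Proof.* First-order optimality in (3) shows that every feasible $\Gamma'$ satisfies
$$\operatorname{Tr}(R\Sigma^{-1}R\,\Gamma')\le\operatorname{Tr}(R\Sigma^{-1}R\,\Gamma)=\operatorname{Tr}(I-\Sigma^{-1})\le\kappa. \tag{8}$$
Taking $\Gamma'=x_Ux_U^T$ gives $z^T\Sigma^{-1}z\le\kappa$ for $z=Rx_U$. The ratio $\hat p(x)/\tilde p(x)$ is an average of $N$ independent importance weights, each of mean one. Since $\Sigma\succeq I$, their second moment is
$$\frac{\det\Sigma}{\sqrt{\det(2\Sigma-I)}}\,e^{z^T(2\Sigma-I)^{-1}z}\le\sqrt{\det\Sigma}\;e^{z^T\Sigma^{-1}z}\le e^{3\kappa/2}.\qquad\square$$

The surrogate has $q^{|S|}N\le2e^L/\varepsilon^2$ components. Taking $\varepsilon=\frac12$ gives $K^*\le8e^L$. It remains to bound $L$ in terms of $K^*$.

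### 3.2 FROM A SURROGATE TO A CHANNEL

Take a $\frac12$-accurate surrogate with $K^*$ components. Choose one component uniformly at random and multiply it by $K^*/\tilde p(x)$. The resulting random function $h(x)$ has mean in $[\frac12,\frac32]$. Because the components are nonnegative, its second moment is at most $K^*\mathbb E(\hat p/\tilde p)^2\le9K^*/4$.

Only finitely many moments are involved, so by Carathéodory's theorem we may assume that $h$ takes finitely many values. We then add a small constant to every univariate factor. This yields a distribution $\mu$ on a finite set of labels $w$, and strictly positive product functions $b_w=\prod_ib_{w,i}$, such that $h_w=b_we^{-f}$ satisfies
$$r(x):=\sum_w\mu(w)h_w(x)\in[\tfrac13,2],\qquad\sum_w\mu(w)h_w(x)^2\le3K^* .$$
Define a channel from configurations to labels, and its Bhattacharyya coefficient, by
$$\pi(w|x)=\frac{\mu(w)h_w(x)}{r(x)},\qquad B(x,x')=\sum_w\sqrt{\pi(w|x)\pi(w|x')}\le1 .$$
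Put $\ell=\log(27K^*)$. Part (c) below is the cut-and-paste property from communication complexity (Bar-Yossef et al., 2004).

**Lemma 4.** *The channel has the following properties.*

*(a) For any input $X$, the output $W$ satisfies $\mathbf I(X;W)\le\ell$.*

*(b) If $X$ and $X'$ are independent with the same law, then $\mathbb EB(X,X')\ge e^{-\ell}$.*

*(c) Let $v=(x-x')/2$, and let $A$ be the $n\times n$ matrix with $A_{ij}=v_i^TJ_{ij}v_j$. For every $\sigma\in\{\pm1\}^n$,*
$$B(x,x')\le6\exp\big(\tfrac12\sigma^TA\sigma-\tfrac12\mathbf 1^TA\mathbf 1\big).$$

*Proof.* Let $t=\pi(w|X)/\mu(w)$, with $w\sim\mu$ independent of $X$. Then $\mathbb Et=1$ and $\mathbb Et^2\le e^\ell$. For (a), we have $\mathbf I(X;W)\le\mathbb E[t\log t]\le\log\mathbb Et^2$. For (b), the inequalities of Jensen and Hölder give
$$\mathbb EB(X,X')=\mathbb E_w(\mathbb E_X\sqrt t)^2\ge(\mathbb E\sqrt t)^2\ge1/\mathbb Et^2 .$$

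For (c), exchange $x_i$ and $x_i'$ wherever $\sigma_i=-1$, obtaining configurations $y$ and $y'$. Then $b_w(x)b_w(x')=b_w(y)b_w(y')$ for every $w$. Since $r\in[\frac13,2]$,
$$B(x,x')\le6B(y,y')\,e^{(f(y)+f(y')-f(x)-f(x'))/2}.$$
The two pairs have the same midpoint, so the exponent equals $\frac12(\sigma^TA\sigma-\mathbf 1^TA\mathbf 1)$. □

Our first use of the channel is a coarse estimate, which will control error terms later.

**Lemma 5.** $\|J\|_F^2\le Cq^2\lambda^2\ell$.

*Proof.* The matrix $A$ of Lemma 4(c) has zero diagonal and $\|A\|\le\lambda$. We first show that
$$\min_\sigma\sigma^TA\sigma\le-\|A\|_F^2/(16\lambda). \tag{9}$$
Let $\xi$ be a uniform sign vector. Let $g$ be $A\xi$ with its entries clipped to $[-\lambda,\lambda]$, and put $z=(\xi-g/\lambda)/2\in[-1,1]^n$. Since $\langle A\xi,g\rangle\ge|g|^2$,
$$4z^TAz\le\xi^TA\xi-|g|^2/\lambda.$$
Let $a_i\le\lambda$ be the Euclidean norm of row $i$ of $A$. The inequality $\min(t^2,\lambda^2)\ge t^2-t^4/(4\lambda^2)$ gives $\mathbb Eg_i^2\ge a_i^2-3a_i^4/(4\lambda^2)\ge a_i^2/4$. Thus $\mathbb Ez^TAz\le-\|A\|_F^2/(16\lambda)$. The form is affine in each coordinate, so its minimum over the cube is attained at a vertex. This proves (9).

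Now take $X$ and $X'$ independent and uniform. For $0<t\le\frac12$, combining Lemma 4, (9), and $B\le B^{2t}$ gives
$$e^{-\ell}\le6\,\mathbb E\exp\big(-t\mathbf 1^TA\mathbf 1-t\|A\|_F^2/(16\lambda)\big).$$
The $v_i$ are independent and symmetric, so we may replace $\mathbf 1$ by an independent sign vector $\xi$. For any $A$ with zero diagonal and $|t|\le c/\|A\|$, one has $\mathbb E_\xi e^{t\xi^TA\xi}\le e^{Ct^2\|A\|_F^2}$ (Rudelson and Vershynin, 2013, proof of Theorem 1.1). Choosing $t$ to be a small constant multiple of $1/\lambda$, we obtain
$$e^{-\ell}\le6\,\mathbb E\exp(-c_0\|A\|_F^2/\lambda^2)$$
for an absolute constant $c_0\in(0,1]$.

Split $\mathcal V$ into $V_1$ and $V_2$ so that $\|J_{V_1V_2}\|_F^2\ge\|J\|_F^2/4$. We use the facts that $\mathbb Ev_iv_i^T=I/(2q)$ and that $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$ for $Y\in[0,1]$. Given $v_{V_1}$, the sums $\sum_{i\in V_1}A_{ij}^2$ for $j\in V_2$ are independent and lie in $[0,\lambda^2]$. Hence
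$$\mathbb Ee^{-c_0\|A\|_F^2/\lambda^2}\le\mathbb E\exp\Big(-\frac{c_0}{4q\lambda^2}\sum_{i\in V_1}\sum_{j\in V_2}|J_{ji}v_i|^2\Big)\le\exp\Big(-\frac{c_0\|J\|_F^2}{64q^2\lambda^2}\Big).$$
The second step applies the same facts to the inner sums, which are also independent and lie in $[0,\lambda^2]$. □

### 3.3 THE SHIFT IS SMALL

The next lemma is the core of the proof. Write $\Phi(m)$ for the logarithm of the average of $r$ under the product distribution with mean $m$. Given its label, a configuration follows an MRF with interaction $-J$. We show that this forces $\Phi$ to curve upward in directions where $J$ is negative, unless the label carries much information. But $\Phi$ is bounded, so it cannot curve strongly upward everywhere.

**Lemma 6.** $\tau\le Cq^4\lambda^3\ell+Cq^2\log n$.

*Proof.* **Test directions.** Let $D^\circ$ minimize $\sum_i\log(\lambda+D_i)$ subject to $J+D\succeq0$. The constraint forces $D_i\ge0$, so a minimizer exists. Put $\omega_i=\lambda/(\lambda+D_i^\circ)\le1$.

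By first-order optimality, $D^\circ$ also minimizes $\sum_i\omega_iD_i$ over this strictly feasible convex set. Semidefinite duality gives $\Gamma^\circ\succeq0$ with $\operatorname{Tr}\Gamma^\circ_{ii}=\omega_i$ and $(J+D^\circ)\Gamma^\circ=0$. Write $\Gamma^\circ=\sum_{u\in\mathcal U}uu^T$ for a finite family $\mathcal U$. Then
$$Ju=-D^\circ u\quad(u\in\mathcal U),\qquad\sum_{u\in\mathcal U}|u_i|^2=\omega_i. \tag{10}$$
By (7), it suffices to bound $\theta=\sum_i\omega_iD_i^\circ$.

**A point of small curvature.** Let $\Omega=\{m:|m_i|\le1/(2q)\text{ for all }i\}$. For $m\in\Omega$, let $P_m$ be the product distribution with marginals
$$P_i(s)=1/q+\langle m_i,s\rangle\ge1/(2q).$$
Its mean is $m$. With $\beta=8q^2\log n$, define
$$\Phi(m)=\log\mathbb E_{P_m}r,\qquad\Psi(m)=\frac1\beta\log\Big(\frac1n\sum_ie^{\beta|m_i|^2}\Big).$$
The oscillation of $\Phi$ is at most $\log6<2$. Also $\Psi(0)=0$, and $\Psi\ge1/(8q^2)$ on the boundary of $\Omega$. So $\Phi-16q^2\Psi$ attains its maximum at an interior point $m$, which we now fix.

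Let $\rho_i\propto e^{\beta|m_i|^2}$ be weights summing to one. Differentiation gives $\partial_u^2\Psi\le\sum_i\rho_i(2+4\beta|m_i|^2)|u_i|^2$. By (10) and maximality,
$$\sum_{u\in\mathcal U}\partial_u^2\Phi(m)\le16q^2(2+8\log n). \tag{11}$$

**Single-site conditionals.** For the rest of the proof, let $(X,W)$ have law proportional to
$$P_m(x)\,r(x)\,\pi(w|x)=P_m(x)\,\mu(w)\,b_w(x)\,e^{-f(x)}.$$
The law of $X$ has density at most 6 with respect to $P_m$. The conditional law of $X_i$ given $(X_{-i},W)$ is
$$\nu_i(s)\propto P_i(s)\,b_{W,i}(s)\,e^{-\langle s,(JX)_i\rangle}.$$

We use an elementary fact about tilting. Suppose that a law on the states is tilted by $e^{\langle h,s\rangle}$, and that $a$ is a function with $|a|\le\alpha$. As a function of $h$, the mean of $a$ has gradient $\operatorname{Cov}(a,s)$, of norm at most $\alpha$. Its Hessian is a third centered moment, of norm at most $2\alpha$. In particular, the tilted law is 1-Lipschitz in $h$ for the $\ell_1$ distance.

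Put $\delta_i=\|\nu_i-P_i\|_1$ and $F_i=\sum_j\|J_{ij}\|_F^2$. Let $\nu_i'$ be $\nu_i$ with $JX$ replaced by $Jm$. It depends only on $W$, and
$$\mathbb E\|\nu_i-\nu_i'\|_1^2\le\mathbb E|(J(X-m))_i|^2\le6F_i .$$
By Jensen's inequality, the same bound holds with $\nu_i$ replaced by $\bar\nu_i=\mathbb E[\nu_i|W]$, which is the law of $X_i$ given $W$. Pinsker's inequality, superadditivity of relative entropy with respect to a product, and Lemma 4(a) give
$$\sum_i\mathbb E\|\bar\nu_i-P_i\|_1^2\le2\,\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X|W)\,\|\,P_m\big)\le2(\ell+\log6)\le4\ell .$$
Therefore
$$\sum_i\mathbb E\delta_i^2\le36\|J\|_F^2+12\ell. \tag{12}$$

**A lower bound on the curvature.** This step is a discrete Cramér–Rao argument. Fix $u\in\mathcal U$ and put
$$a_i=\frac{\langle u_i,X_i\rangle}{P_i(X_i)},\qquad t_i=\mathbb E_{\nu_i}a_i,\qquad y_i=\operatorname{Cov}_{\nu_i}(a_i,X_i).$$
All three are bounded in norm by $\alpha_i=2q|u_i|$. Since $P_{m+tu}=P_m\prod_i(1+ta_i)$,
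$$\partial_u^2\Phi(m)=\operatorname{Var}\Big(\sum_ia_i\Big)-\sum_i\mathbb Ea_i^2 .$$
The variable $Y=\sum_i(a_i-t_i)$ is centered, so $\operatorname{Var}(\sum_i a_i)\ge2\mathbb E[Y\sum_i a_i]-\mathbb EY^2$. Moreover, $a_i-t_i$ is orthogonal to every function of $(X_{-i},W)$. Expanding gives
$$\partial_u^2\Phi(m)\ge\sum_{i\ne j}\mathbb E[(a_i-t_i)t_j]-\sum_i\mathbb Et_i^2. \tag{13}$$

For $i\ne j$, let $t_j^\circ$ and $y_j^\circ$ be the values of $t_j$ and $y_j$ when the term $J_{ji}X_i$ is dropped from $(JX)_j$. They do not depend on $X_i$, and the tilting fact gives
$$|t_j-t_j^\circ+\langle y_j^\circ,J_{ji}X_i\rangle|\le\alpha_j\|J_{ij}\|^2,\qquad|y_j-y_j^\circ|\le2\alpha_j\|J_{ij}\| .$$
Since $\mathbb E[(a_i-t_i)X_i\mid X_{-i},W]=y_i$, it follows that
$$\mathbb E[(a_i-t_i)t_j]\ge-\mathbb E[y_i^TJ_{ij}y_j]-4\alpha_i\alpha_j\|J_{ij}\|^2 .$$
So the first sum in (13) is at least $-\mathbb E[y^TJy]-4\sum_i\alpha_i^2F_i$.

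Under $P_i$, the means of $a_i$ and $a_iX_i$ are $0$ and $u_i$. Hence $|t_i|\le\alpha_i\delta_i$, and $z=y-u$ satisfies $|z_i|\le2\alpha_i\delta_i$. By (10),
$$-y^TJy=\sum_iD_i^\circ\big(|u_i|^2+2\langle u_i,z_i\rangle\big)-z^TJz\ge\sum_i\Big(\tfrac12D_i^\circ|u_i|^2-(2D_i^\circ+\lambda)|z_i|^2\Big).$$
Substituting these bounds in (13) and using $\lambda\ge1$, we get
$$\partial_u^2\Phi(m)\ge\sum_i|u_i|^2\Big(\tfrac12D_i^\circ-32q^2(\lambda+D_i^\circ)\,\mathbb E\delta_i^2-16q^2F_i\Big).$$

Now sum over $u\in\mathcal U$. The choice of $D^\circ$ gives $\omega_i(\lambda+D_i^\circ)=\lambda$, so large entries of $D^\circ$ cause no loss:
$$\sum_{u\in\mathcal U}\partial_u^2\Phi(m)\ge\frac\theta2-32q^2\lambda\sum_i\mathbb E\delta_i^2-16q^2\|J\|_F^2 .$$
Combining this with (11), (12), and Lemma 5 proves the lemma. □

### 3.4 THE CAPACITY IS SMALL

**Lemma 7.** *Every shift satisfies $\kappa\le Cq^2(\ell+T)$, where $T=\sum_{i\in U}D_i$.*

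*Proof.* Consider the Gaussian channel $\zeta\mapsto R\zeta+\eta$, where $\eta$ is standard normal and the input satisfies $|\zeta_i|\le3$ for all $i\in U$. We bound its mutual information from above for every input, and from below for one input.

**Upper bound.** Fix the values on $S$ and consider configurations of $U$. The average of $\sigma^TA\sigma$ over $\sigma$ is zero, so Lemma 4(c) gives
$$B(x,x')\le6\exp\big(-|R(x-x')|^2/8+T/4\big).$$
Put $\ell'=\ell+T/4+\log12$. Let $\mathcal C$ be a maximal set of configurations with $|R(x-x')|^2>8\ell'$ for all distinct pairs. Applying Lemma 4(b) to the uniform law on $\mathcal C$ gives $e^{-\ell}\le1/|\mathcal C|+e^{-\ell}/2$. Hence $|\mathcal C|\le2e^\ell$.

If $|m_i|\le1/q$ for all $i$, then $P_m$ is a probability distribution, and $\mathbb E_{P_m}|R(X-m)|^2\le T$. By maximality of $\mathcal C$, some $x\in\mathcal C$ therefore has $|R(m-x)|^2\le16\ell'+2T$.

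Apply this to $m=\zeta/(3q)$, and compare the output law with the uniform mixture of the Gaussians $\mathcal N(3qRx,I)$, $x\in\mathcal C$. This gives
$$\mathbf I(\zeta;R\zeta+\eta)\le\log|\mathcal C|+\tfrac92q^2(16\ell'+2T)\le Cq^2(\ell+T). \tag{14}$$

**Lower bound.** Assume $\kappa>0$, and let $\Gamma$ be optimal in (3). By (8) and semidefinite duality, there are scalars $\Lambda_i\ge0$ with $(\Lambda-R\Sigma^{-1}R)\Gamma=0$. Write $\Gamma=GG^T$ with $\Theta=G^TMG$ diagonal. Discard the columns of $G$ that $R$ annihilates, which leaves $\Sigma$ unchanged. Then $\Theta\succ0$ and $\kappa=\log\det(I+\Theta)$.

Define the diagonal matrices $b=(I+\Theta)^{-1/2}$ and $a=\Theta^{1/2}b$, so that $a^2+b^2=I$. From $\Sigma RG=RG(I+\Theta)$ we get
$$\Lambda G=MGb^2,\qquad G^T\Lambda G=a^2. \tag{15}$$

Let $z$ be standard normal, let $G_i$ be the $i$th block row of $G$, and use the input
$$\zeta_i=\chi(G_iz),\qquad\chi(g)=g\big/\sqrt{1+|g|^2/9}.$$
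The Jacobian $\chi'(G_iz)$ is symmetric and at least $c_iI$, where $c_i=(1+|G_iz|^2/9)^{-3/2}$. Since $\mathbb E|G_iz|^2\le1$, we have $\mathbb E\log c_i\ge-1/6$.

By (15), multiplying the output by $b^2G^TR$ gives
$$V=G^T\Lambda\zeta+ab\,\eta',$$
where $\eta'$ is standard normal and independent of $z$. To bound the differential entropy $\mathbf H(V)$, we use the rotation from Rioul's (2017) proof of the entropy power inequality. Write $z=az_1-bz_2$ and $\eta'=bz_1+az_2$, with $z_1$ and $z_2$ independent standard normal vectors. For fixed $z_2$, the Jacobian of $z_1\mapsto V$ is
$$\Big(b^2+\sum_i\Lambda_iG_i^T\chi'(G_iz)G_i\Big)a .$$
The first factor is symmetric and at least $b^2\succ0$, so this map is a diffeomorphism.

By (15), the positive semidefinite matrices $b^2$ and $Q_i=\Lambda_iG_i^TG_i$ sum to $I$. Applying concavity of the logarithm in an eigenbasis of $b^2+\sum_ic_iQ_i$ gives the standard inequality
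$$\log\det\Big(b^2+\sum_ic_iQ_i\Big)\ge\sum_i\operatorname{Tr}(Q_i)\log c_i .$$
Since $\sum_i\operatorname{Tr}Q_i=\operatorname{Tr}a^2\le\kappa$, we conclude that
$$\mathbf H(V)\ge\mathbf H(V|z_2)\ge\mathbf H(z_1)+\log\det a-\kappa/6.$$
Subtracting $\mathbf H(V|\zeta)=\mathbf H(\eta')+\log\det(ab)$ gives
$$\mathbf I(\zeta;R\zeta+\eta)\ge\mathbf I(\zeta;V)\ge-\log\det b-\kappa/6=\kappa/3 .$$
Together with (14), this proves the lemma. □

*Proof of Theorem 1.* Section 3.1 proved everything except the upper bound on $L$. By (6), $|S|\le\tau$ and $T\le2\tau$. Lemma 7 then gives $L\le Cq^2(\ell+\tau)$, and Lemma 6 completes the proof. □

## 4 EXAMPLES AND LIMITS

For binary models we write $x_i=\sigma_i/\sqrt2$ with $\sigma_i=\pm1$, so that $f=\frac14\sigma^TJ\sigma$.

### 4.1 DENSE MODELS

**Corollary 8.** *For fixed $q$ and $\lambda$, the following hold.*

*(a) $\log K^*\ge\Omega(\|J\|_*)-O(\log n)$, where $\|J\|_*$ is the nuclear norm.*

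*(b) Suppose that $q=2$ and that $J$ is invariant under a transitive group of permutations of the variables. Let its eigenvalues be $\eta_1\ge\dots\ge\eta_n$. Up to a constant factor and an additive $O(\log n)$, $\log K^*$ equals*
$$\max\Big\{\sum_k\log\big(1+(\eta_k-\eta_n)g_k\big):\ g_k\ge0,\ \sum_kg_k\le n\Big\}.$$

*Proof.* (a) By eigenvalue interlacing and $J_{UU}\succeq-D$, the negative eigenvalues of $J$ have total magnitude at most $d(\lambda|S|+\sum_iD_i)\le2d\tau$. Since $\operatorname{Tr}J=0$, we get $\|J\|_*\le4d\tau$. Now apply Lemma 6.

(b) Averaging over the group gives an optimum of (4) with all $\Delta_i$ equal. The resulting shift is $S=\emptyset$, $D=-\eta_nI$. Averaging also lets us replace the constraints in (3) by $\operatorname{Tr}\Gamma\le n$. By Hadamard's inequality, we may then take $\Gamma$ diagonal in an eigenbasis of $J$. So the displayed maximum is $\kappa$. □

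Fix $\beta>0$ and consider the complete graph. If $J_{ij}=\beta/n$, then $\kappa=\log(1+\beta n)$, and polynomially many components suffice. If $J_{ij}=-\beta/n$, then $\kappa\ge(n-1)\log(1+\beta)$, and $K^*=e^{\Theta(n)}$. Yet mean field estimates $\log\mathcal Z$ within $O(\log n)$ in both cases (Eldan, 2020, Corollary 6). An accurate free energy therefore does not imply that a small accurate surrogate exists.

For the Sherrington–Kirkpatrick model with $\beta\le1$, with high probability $\|J\|=O(\beta)$ and $\|J\|_*\ge\|J\|_F^2/\|J\|=\Omega(\beta n)$. Part (a), together with Lemma 3 for $D=\|J\|I$, gives $\log K^*=\Theta(\beta n)$ up to an additive $O(\log n)$.

### 4.2 HYBRID MODELS

Now allow some variables to be continuous. Each continuous variable has a positive node potential and enters $f$ through a feature vector $x_i\in\mathbb R^d$. We assume that $|x_i|^2\le q$ and that the range of the feature includes $s_1,\dots,s_q$. After rescaling, this covers quadratic edge log-potentials on compact intervals, with $q=2$. Define $K^*$ by (2), as before.

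**Corollary 9.** *Suppose that $\max(1,\|J\|)\le\lambda$ and that $\sum_j\|J_{ij}\|\le\lambda$ for every continuous variable $i$. For $0<\varepsilon\le1$, one can construct an $\varepsilon$-accurate surrogate with at most $(nK^*)^{C_{q,\lambda}}/\varepsilon^2$ components, where $C_{q,\lambda}$ depends only on $q$ and $\lambda$.*

*Proof.* Any surrogate restricts to a surrogate for the discrete model on the states $s_1,\dots,s_q$. So Lemmas 6 and 7 hold with the hybrid model's $K^*$.

Run Step 1 and move the continuous members of $S$ into $U$, starting them at $D_i=0$. For each edge $(i,j)$ that this brings inside $U$, add $\|J_{ij}\|$ to both $D_i$ and $D_j$. Each such edge contributes a positive semidefinite matrix, so the result is a shift. It satisfies $\sum_iD_i\le2\tau+2\lambda|S|\le4\tau$, and Lemma 7 bounds its capacity.

Finally, $x_Ux_U^T/q$ is feasible in (3). The proof of Lemma 3 therefore applies with $N=\lceil e^{(q+1/2)\kappa}/\varepsilon^2\rceil$. □

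### 4.3 THE NORM BOUND IS NEEDED

**Proposition 10.** *For every even $n\ge12$, there is a binary model with $\|J\|\le n^2$ and $K^*\le n/2+1$ in which every shift has $|S|+5\kappa>n/4$.*

*Proof.* Take two groups of $m=n/2$ spins, with sums $s$ and $s'$. Let $J_{ij}$ be $4m$ within the first group, $2$ across the groups, and $0$ within the second group. Then $\|J\|\le n^2$, and $f=ms^2+ss'$ after dropping a constant.

For $t\in\{-m,-m+2,\dots,m\}$, the function $f_t=2mts-mt^2+ts'$ is affine in the spins. It equals $f$ when $s=t$. Otherwise,
$$f-f_t=m(s-t)^2+(s-t)s'\ge m|s-t|.$$
Hence $1\le\sum_te^{f_t-f}\le\frac32$, and $K^*\le m+1$.

Suppose that a shift has $|S|+5\kappa\le m/2$. Every principal submatrix $M'$ of $M$ satisfies $\log\det(I+M')\le\kappa$. The submatrix on first-group variables with $D_i>5m$ is at least $I$. The submatrix on second-group variables with $D_j>\frac14$ is at least $I/4$. So each of these two sets has at most $5\kappa$ members.

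We can therefore select $k=\lceil m/2\rceil$ variables in each group that avoid these sets and $S$. Let $z$ equal $-1/(2m)$ on the first selection, $1$ on the second, and $0$ elsewhere. Then
$$z^TMz\le-\frac{k^2}m+\frac{5k}{4m}+\frac k4<0,$$
which contradicts $M\succeq0$. □

So the exponent in Theorem 1 must grow at least like $\sqrt\lambda/\log\lambda$ for this construction, whichever shift it uses.

### 4.4 RANDOMNESS IS NEEDED

The next example uses the Forrelation function (Aaronson, 2010). The Brownian argument is adapted from Raz and Tal (2019) and Wu (2020).

**Proposition 11.** *For infinitely many $n$, there is a binary model with $\|J\|\le1$ and $K^*\le n^C$ for which every fixed mixture satisfying $\frac12\le\hat p/\tilde p\le2$ everywhere has at least $\exp(cn^{1/4})$ components.*

*Proof.* Let $m=n/2$ be a large power of two, and let $H$ be a symmetric orthogonal matrix with entries $\pm m^{-1/2}$. On two groups of $m$ spins, take $\tilde p=e^f$ with
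$$f=-\frac am\,\sigma^TH\sigma',\qquad a=160\log m.$$
Then $|f|\le a$ and $\|J\|=2a/m$. The shift $S=\emptyset$, $D=\|J\|I$ has $\kappa\le8a$, so $K^*\le n^C$.

Consider a fixed mixture with $K$ components and the stated accuracy. As a function of the $n$ spins $u$, write its $k$th component as $c_k\prod_i(1+t_{ki}u_i)$ with $|t_{ki}|\le1$. Averaging over the spins gives $\sum_kc_k\ge\frac12$. Discard the components with $c_k<1/(4K)$. Each remaining component is at most $2e^a$ everywhere, so
$$\sum_i|t_{ki}|\le T:=\log_2(8Ke^a).$$

Let $Z(u)$ be the sum of the remaining components, extended by the same formula to $[-1,1]^n$. Then $Z(0)\ge\frac14$, and $Z(u)$ is the mean of that sum under independent spins with mean $u$. Applying Hoeffding's lemma to each group in turn gives
$$Z(u)\le2e^{a^2/m}e^{f(u)}\le4e^{f(u)}.$$

Restrict to $u=(v,Hv)$ with $\|u\|_\infty\le\frac12$. There $Z\le4e^{-a|v|^2/m}$. Since $Z$ is affine in each $u_i$, its Laplacian in $v$ involves only mixed derivatives, with coefficients of size at most $m^{-1/2}$. The Laplacian is therefore at most $4T^2Z/\sqrt m\le16T^2/\sqrt m$ in absolute value.

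Run a standard Brownian motion $v$ from $0$, stopping at time $t_0=1/(16\log m)$ or on leaving this region. The exit probability is at most $4me^{-1/(8t_0)}=o(1)$. Also, the unstopped motion has $|v_{t_0}|^2\ge mt_0/2$ with probability $1-o(1)$. Dynkin's formula at the stopping time gives
$$\frac14-\frac{8t_0T^2}{\sqrt m}\le\mathbb EZ\le4e^{-5}+o(1)\le\frac18 .$$
Hence $T\ge cm^{1/4}$, and the claim follows. □

## 5 DISCUSSION

For positive pairwise MRFs with bounded alphabet and bounded interaction norm, we have shown that the mixture size needed for one-shot inference can be determined, up to a polynomial, before any fitting. When $L=O(\log n)$, Gaussian sampling produces an accurate surrogate in polynomial time. When $L/\log n\to\infty$, no polynomial-size mixture satisfies (2), whether it is fitted with the Bethe free energy or with any other objective.

The lower bound concerns nonnegative mixtures that have small mean-square error on every query. It does not cover signed mixtures, guarantees that hold only with constant probability, or accuracy on typical evidence alone. Two questions remain open: the correct power of $\lambda$ in Theorem 1, which lies between $1/2$ and $3$, and the optimal size of deterministic surrogates, which Proposition 11 shows can be far larger.
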